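\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\NP}{\textsf{NP}}

\title{Adding Bounded and Unlimited Goods to Resolve Envy:\\
A Dichotomy for Every Fixed Finite Set of Value Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envy elimination by adding goods (EEAG) asks whether a fixed allocation can be
made envy-free with items from a pool. Lin et al.\ showed that, without a budget
bound, EEAG is polynomial-time solvable for one item type and \NP-complete for
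two types of bounded supply. We extend this to a complete classification for
nonnegative additive valuations without a budget bound. Fix any number of item
types, declare each to be bounded or unlimited, and fix any finite set of
integer value vectors that agents may have on these types. The bounded supplies
are nonnegative integers in the input. We give four explicit arithmetic
conditions such that EEAG is polynomial-time solvable if all of them hold, and
strongly \NP-complete otherwise. In particular, one bounded type already
suffices for hardness. With one bounded and one unlimited type, EEAG is
\NP-complete and \textsf{W[1]}-hard in the bounded supply, even for binary
valuations. For this supply pattern, the tractable side consists of the cases
in which the nonzero value vectors, up to scaling, belong to a single basis of
the lattice~$\Z^2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

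An allocation is envy-free when every agent likes her own bundle at least as
much as any other. With indivisible goods this is often unattainable, and the
difficulty increases when some goods have been handed out and cannot be taken
back. Bentert et al.~\cite{Bentert} proposed to repair such an allocation with
further goods from a pool, and named the resulting problem \emph{Envy
Elimination by Adding Goods} (EEAG).

The complexity of EEAG depends on the pool. Throughout this paper there is no
budget on the total number of added goods. Bentert et al.\ gave a
polynomial-time algorithm for pools in which every item type is unlimited, and
proved \NP-hardness for three bounded types. Lin et al.~\cite{Lin} then
obtained a type-count dichotomy: a pool with a single type is tractable, whereas
two bounded types make the problem \NP-complete, even for binary valuations.

Counting types leaves two questions unanswered. First, a pool may combine one
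scarce good with plentiful ones, such as vouchers. None of the results above
decides this case. Second, the two-type reduction uses one particular pattern of
preferences. It does not tell us which other patterns are hard. For instance, it
does not cover agents who agree on the value of every added good.

We answer both questions with one theorem. A \emph{template} specifies the
bounded types, the unlimited types, and a finite set of permitted value vectors
on these types. The agents, the initial allocation with its values, and the
bounded supplies form the input. As in~\cite{Lin}, a bounded supply may be any
nonnegative integer. We determine the complexity of EEAG for every template.

\paragraph{Our contributions.}
\begin{itemize}
\item We define \emph{tame} templates by four conditions, each of which involves
at most two bounded types. EEAG is polynomial-time solvable for every tame
template and strongly \NP-complete for every other template
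(Theorem~\ref{thm:main}). Hardness needs only binary values for the initial
goods.

\item We lower the number of bounded types needed for hardness from two to one.
With binary valuations, one bounded type and one unlimited type, EEAG is
\NP-complete and \textsf{W[1]}-hard in the bounded supply
(Theorem~\ref{thm:binary}). This settles the binary problem for all numbers of
bounded and unlimited types (Corollary~\ref{cor:count}).

\item For two types, and for agents who agree on the added goods, the conditions
take a short form (Corollaries~\ref{cor:two} and~\ref{cor:common}). For example,
suppose that an unlimited good is worth $1$ to everybody. EEAG is tractable if
each agent values the only bounded good at $1$ or $2$, and \NP-complete if each
values it at $1$ or $3$. Two bounded types that everybody values at $1$ and $2$,
respectively, also give an \NP-complete problem.
\end{itemize}

\subsection{Related Work}

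\paragraph{Subsidies and completion of allocations.}
Halpern and Shah~\cite{HS} characterize the allocations that divisible money can
make envy-free, and compute the least payments. Prakash HV et al.~\cite{PIV} and
Deligkas et al.~\cite{Deligkas} study fair completions of a partial allocation.
There all remaining goods must be assigned, whereas EEAG may leave goods in the
pool.

\paragraph{Envy elimination by adding goods.}
The closest works are those of Lin et al.~\cite{Lin} and Bentert et
al.~\cite{Bentert}, and we build on both. The hardness theorem of Lin et al.\
concerns the template with two bounded types and the vectors
$(1,0),(1,1),(0,0)$. We reuse their reduction for one subcase of
Theorem~\ref{thm:twohard}, and call their single-type algorithm as a subroutine.
Bentert et al.\ handle unlimited pools by grouping agents with proportional
valuations and dividing values by their greatest common divisor.
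Lemma~\ref{lem:reduced} adapts this idea to mixed pools. They also show that
EEAG is fixed-parameter tractable in the total supply when all supplies are
finite. By Theorem~\ref{thm:binary}, one unlimited type destroys tractability in
the total finite supply, unless $\textsf{FPT}=\textsf{W[1]}$.

\paragraph{Integer programming and constraint satisfaction.}
Our algorithm uses the reduction of Hochbaum and Naor~\cite{HN} from monotone
two-variable integer programs to the closure problem of Picard~\cite{Picard}.
That reduction is pseudo-polynomial in the ranges of the variables. We bound the
ranges by a proximity argument in the style of Cook et al.~\cite{Cook}.
Zambelli~\cite{Zambelli} likewise uses proximity for mixed-integer difference
constraints. Classifying a problem by a fixed template goes back to
Schaefer~\cite{Schaefer}. The step from a non-submodular Boolean cost to
\textsc{Max-Cut} in Lemma~\ref{lem:maxcut} is standard in valued constraint
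satisfaction~\cite{Cohen}. Our task is to determine when envy constraints can
express such a cost.

\paragraph{Organization.}
Sect.~\ref{sec:prelim} defines templates and states the dichotomy.
Sect.~\ref{sec:one} treats hardness caused by one bounded type, and
Sect.~\ref{sec:alg} solves the tame case. Sect.~\ref{sec:two} treats hardness
caused by two bounded types and completes the classification.
Sect.~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}
\label{sec:prelim}

\subsection{EEAG, Supply, and Templates}

The agents are $1,\ldots,n$, and their valuations are additive, with nonnegative
integer values. Each agent holds a fixed initial bundle. Let $\Delta_{ij}$ be
agent $i$'s value for the initial bundle of $j$ minus her value for her own. The
set $R$ of additional item types is partitioned into a set $F$ of \emph{bounded}
types and a set $U$ of \emph{unlimited} types. Each $f\in F$ has a supply
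$s(f)\in\Z_{\ge0}$. Agent $i$ has a \emph{value vector} $v_i\in\Z_{\ge0}^R$.

An \emph{extension} gives each agent a vector $\rho_i\in\Z_{\ge0}^R$ of copies,
with $\sum_i\rho_i(f)\le s(f)$ for all $f\in F$. It is \emph{envy-resolving} if
\[
v_i\cdot(\rho_i-\rho_j)\ge\Delta_{ij}\qquad\text{for all } i\ne j.
\]
EEAG asks whether such an extension exists. Numbers are encoded in binary unless
we say otherwise. Values are called \emph{binary} if they lie in $\{0,1\}$.

\begin{definition}[Template]
A template is a triple $\T=(F,U,\Gamma)$, where $\Gamma\subseteq\Z_{\ge0}^{R}$
is finite and nonempty. EEAG$(\T)$ is the restriction of EEAG to instances with
bounded types $F$, unlimited types $U$, and $v_i\in\Gamma$ for all~$i$.
\end{definition}

We write $\nu$ for the maximum of $1$ and all entries of vectors in $\Gamma$.

\subsection{Tame Templates}

A vector $v\in\Gamma$ is \emph{blind} if it is zero on $U$. In particular, all
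vectors are blind when $U=\emptyset$. If $v$ is not blind, let $\lambda(v)$ be
the greatest common divisor of its entries on $U$, and put
\[
d(v):=v|_U/\lambda(v),\qquad \bar v:=v|_F/\lambda(v).
\]
We call $d(v)$ the \emph{direction} of $v$, and $\bar v(f)$ its \emph{rate} for
$f$. The rate measures one copy of $f$ against the smallest positive value
difference that unlimited goods can create.

A \emph{class} is a maximal set of non-blind vectors of $\Gamma$ with a common
direction. A bounded type $f$ is \emph{neutral} for a class $C$ if $\bar v(f)$
is the same integer for all $v\in C$. Otherwise $f$ is \emph{active} for $C$. An
agent is blind, or belongs to a class, if her vector does. Fractions are written
in lowest terms with positive denominators. Two fractions $p/q<p'/q'$ are
\emph{Farey neighbors} if $p'q-pq'=1$.

\begin{definition}[Tame template]
\label{def:tame}
A template is tame if the following hold for all classes $C$ and all $f,g\in F$.
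\begin{enumerate}
\item[\textup{(T1)}] The set $\{\bar v(f):v\in C\}$ consists of one number or of
two Farey neighbors.
\item[\textup{(T2)}] If $f$ is active for $C$, then $v(f)=0$ for every blind
$v\in\Gamma$.
\item[\textup{(T3)}] If $f$ and $g$ are both active for $C$, then
$\bar v(f)-\bar v(g)$ is the same integer for all $v\in C$.
\item[\textup{(T4)}] If some blind vector of $\Gamma$ is positive on both $f$
and $g$, then $v(f)=v(g)$ for every blind $v\in\Gamma$.
\end{enumerate}
\end{definition}

\begin{theorem}[Dichotomy]
\label{thm:main}
Let $\T$ be a template. If $\T$ is tame, then EEAG$(\T)$ is solvable in
polynomial time. Otherwise EEAG$(\T)$ is \NP-complete, even if the initial goods
have binary values and the supplies are encoded in unary.
\end{theorem}

\subsection{The Reduced System}

The unlimited goods of an agent can be summarized by one integer of arbitrary
sign. The \emph{reduced system} of an instance has a variable
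$x_i\in\Z_{\ge0}^F$ for every agent and a variable $z_i\in\Z$ for every
non-blind agent. Its constraints are
\begin{align}
\textstyle\sum_i x_i(f)&\le s(f) &&\text{for } f\in F,\label{eq:supply}\\
v_i|_F\cdot(x_i-x_j)&\ge\Delta_{ij}
 &&\text{for blind $i$ and all $j\ne i$},\label{eq:blind}\\
z_i-z_j+\bar v_i\cdot(x_i-x_j)&\ge\Delta_{ij}/\lambda(v_i)
 &&\text{for $i\ne j$ in the same class}.\label{eq:class}
\end{align}

\begin{lemma}
\label{lem:reduced}
An instance has an envy-resolving extension if and only if its reduced system
has a solution. A solution can be turned into such an extension in polynomial
time. Moreover, EEAG belongs to \NP.
\end{lemma}

\begin{proof}
Given an envy-resolving extension, take $x_i=\rho_i|_F$ and
$z_i=d(v_i)\cdot\rho_i|_U$.

Conversely, let $(x,z)$ be a solution. The entries of a direction $d$ have
greatest common divisor one, so the Euclidean algorithm gives $e_d\in\Z^U$ with
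$d\cdot e_d=1$. Distinct directions $d,d'$ are not parallel. Hence the integer
$\|d\|^2\|d'\|^2-(d\cdot d')^2$ is at least one, where $\|\cdot\|$ is the
Euclidean norm, and therefore
\[
\|d\|-\frac{d\cdot d'}{\|d'\|}\ge\frac1{2\|d\|\,\|d'\|^2}.
\]
Let $h_d$ be $Nd/\|d\|$ rounded down in every coordinate. Then
$d\cdot h_d\ge N\|d\|-\|d\|_1$ and $0\le d\cdot h_{d'}\le N\,d\cdot d'/\|d'\|$.
So an integer $N$ of polynomial bit length ensures that $d\cdot h_d>0$ for every
direction $d$, and that $d\cdot h_d>d\cdot h_{d'}$ whenever $d'\ne d$.

Set $\rho_i|_F=x_i$. Set $\rho_i|_U=z_ie_d+Mh_d+M'\one$ if $i$ has direction
$d$, and $\rho_i|_U=M'\one$ if $i$ is blind. The term $M'\one$ cancels from
every envy inequality. If $i$ is blind, the inequality for $(i,j)$ is
\eqref{eq:blind}. If $i$ and $j$ share a class, it is \eqref{eq:class}
multiplied by $\lambda(v_i)$. For every other pair, its left-hand side contains
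$M$ with a positive integer coefficient. Choose $M$ large enough to satisfy
these remaining inequalities, and then $M'$ large enough to make all entries
nonnegative. Polynomial bit length suffices for both.

Finally, $x$ is a certificate of polynomial length. Once $x$ is fixed and the
right-hand sides are rounded up, \eqref{eq:class} is a system of integer
difference constraints on $z$, which Bellman--Ford decides.
\end{proof}

Our reductions describe only the constraints that matter. A \emph{specification}
consists of agents with vectors in $\Gamma$, supply
constraints~\eqref{eq:supply}, and any collection of inequalities of the forms
\eqref{eq:blind} and~\eqref{eq:class} with arbitrary rational right-hand sides.
It may also declare agents \emph{empty}, which imposes $x_i=\zero$. For an
integer $H\ge1$, a specification is \emph{$H$-bounded} if its total supply and
the absolute values of its right-hand sides are at most $H$, and it has either
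no solution or a solution with all $|z_i|\le H$.

\begin{lemma}
\label{lem:spec}
Fix $\T$. From an $H$-bounded specification one can compute, in time polynomial
in its size and $H$, an instance of EEAG$(\T)$ that is a yes-instance exactly
when the specification has a solution. The instance has the same supplies, and
its initial goods have binary values.
\end{lemma}

\begin{proof}
Replace each empty agent by $H+1$ clones that are not declared empty, and regard
every other agent as her own only clone. Impose each inequality for $(i,j)$ on
all pairs formed by a clone of $i$ and a clone of $j$. An old solution gives a
new one by copying. In a new solution, every formerly empty agent has a clone
without bounded goods, because the total supply is at most $H$. Keeping one such
clone of each gives an old solution.

Now let $B=3H\nu$. If the pair $(i,j)$ carries inequalities, let $c$ be their
largest right-hand side. Put $\Delta_{ij}=\lceil c\rceil$ if $i$ is blind and
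$\Delta_{ij}=\lceil\lambda(v_i)c\rceil$ otherwise. By integrality, this gives an
equivalent constraint. For all other pairs put $\Delta_{ij}=-B$. The constraints
added in this way hold in every solution with all $|z_i|\le H$. Thus the reduced
system is solvable exactly when the specification is.

To realize these numbers, give each agent $2B$ initial goods. Agent $i$ has
value one for $B$ of her own goods and for $B+\Delta_{ij}$ goods of each
$j\ne i$, and value zero for the rest. This is possible because
$|\Delta_{ij}|\le B$. Lemma~\ref{lem:reduced} completes the proof.
\end{proof}

\subsection{Source Problems}

We use the \NP-complete problems \textsc{Clique} and unweighted
\textsc{Max-Cut}~\cite{GJ}. For a \textsc{Clique} instance $((V,E),\ell)$ we
assume $2\le\ell\le|V|$ and $\binom\ell2<|E|$. For a \textsc{Max-Cut} instance
$((V,E),k)$ we assume $0<k<|E|$. All excluded instances are easy.
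\textsc{Multicolored Clique} asks for a clique with one vertex from each part of
a given partition of $V$ into $\ell\ge2$ parts. It is \NP-complete and
\textsf{W[1]}-hard in $\ell$~\cite{Fellows}.

\begin{definition}[\textsc{Exact Closure}]
Given a directed graph on $\{1,\ldots,N\}$ and an integer $0<k<N$, decide
whether some $t\in\{0,1\}^N$ has $\sum_ut_u=k$ and $t_u\le t_{u'}$ for every arc
$(u,u')$.
\end{definition}

The following fact is folklore.

\begin{lemma}
\label{lem:closure}
\textsc{Exact Closure} is \NP-hard.
\end{lemma}

\begin{proof}
Take a \textsc{Clique} instance. Create a directed cycle on $|E|+1$ nodes for
each vertex. For each edge, create one node with arcs into the cycles of both
endpoints. Let $k=\ell(|E|+1)+\binom\ell2$. A set closed under the arcs consists
of whole cycles and at most $|E|$ edge nodes. It has size $k$ exactly when it
consists of $\ell$ cycles and $\binom\ell2$ edge nodes. These edges join the
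$\ell$ chosen vertices, so such a set exists exactly when an $\ell$-clique does.
\end{proof}

\section{Hardness with One Bounded Type}
\label{sec:one}

This section shows that a violation of (T1) or (T2) causes hardness. Only one
bounded type $f$ receives positive supply in these reductions, so we identify
$x_i$ with the number $x_i(f)$ in them.

\subsection{Warm-up: Binary Values}

We begin with a small template that violates (T2). Its direct reduction also
gives parameterized hardness. The first coordinate of a vector refers to the
bounded type.

\begin{theorem}
\label{thm:binary}
With one bounded type $f$, one unlimited type, and
$\Gamma=\{(0,1),(1,1),(1,0)\}$, EEAG is \NP-complete and \textsf{W[1]}-hard
parameterized by $s(f)$, even if all values are binary.
\end{theorem}

\begin{proof}
Take a \textsc{Multicolored Clique} instance. We may assume that every two parts
are joined by an edge and that no edge lies inside a part. Put
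$s(f)=\binom\ell2+\ell$. Create an agent with vector $(1,0)$ for each vertex and
an agent with vector $(1,1)$ for each edge. For each pair of parts, list the
edges between them as $e_1,\ldots,e_m$, and create new agents $o_0,\ldots,o_m$
with vector $(0,1)$. Impose
\[
z_{o_m}\ge z_{o_0}+1,\qquad
z_{e_j}+x_{e_j}\ge z_{o_j}+x_{o_j},\qquad
z_{o_{j-1}}\ge z_{e_j}\qquad(1\le j\le m).
\]
These have the form~\eqref{eq:class} for the agents $o_m$, $e_j$ and $o_{j-1}$,
respectively. For each endpoint $u$ of an edge $e$, impose $x_u\ge x_e$, which
has the form~\eqref{eq:blind}.

Suppose that a multicolored clique exists. Give one copy of $f$ to each of its
vertices and edges. For a pair of parts whose clique edge is $e_h$, let
$z_{o_j}$ be $0$ for $j<h$ and $1$ for $j\ge h$, and let $z_{e_j}=z_{o_{j-1}}$.
All constraints hold.

Conversely, every solution has $x_{e_j}\ge z_{o_j}-z_{o_{j-1}}$. Summing over
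$j$ shows that, for each pair of parts, some edge between them receives a copy.
Select one such edge per pair. The endpoints of the selected edges also receive
copies, so there are at most $\ell$ of them. They meet every part. Hence there
is one in each part, and they form a clique.

Lemma~\ref{lem:spec} applies with $H=s(f)$, and $s(f)$ depends only on $\ell$.
Membership in \NP\ follows from Lemma~\ref{lem:reduced}.
\end{proof}

\subsection{Variables and Probes}
\label{sec:probes}

The next construction works for any class $C$ and any supplies. We use it again
in Sect.~\ref{sec:two}.

To represent $N$ Boolean variables, create an empty agent $(u,v)$ with vector
$v$ for every $u\in\{0,\ldots,N\}$ and $v\in C$. Between empty agents,
\eqref{eq:class} is an arbitrary difference constraint on $z$. We can therefore
force all agents $(u,v)$ with the same $u$ to have a common $z$-value $t_u$, and
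impose $0\le t_u-t_0\le1$. Adding one integer to all $z$-values preserves every
constraint, so we always normalize $t_0=0$. Then $t_1,\ldots,t_N\in\{0,1\}$. We
may also impose constraints $t_u\le t_{u'}$.

A \emph{probe} is a further agent, not declared empty, with some vector
$v^\circ\in C$. If her variables are $(z,x)$, write
\[
L_v:=z+\bar v\cdot x\qquad(v\in C).
\]
The inequality of $(u,v)$ towards the probe can express $L_v\le c+t_u$, for any
rational $c$. The inequality of the probe towards $(u,v^\circ)$ can express
$L_{v^\circ}\ge c+t_u$. Taking $u=0$ gives constant bounds. For $t\in\{0,1\}$
and $\varepsilon\in[0,1]$ we have
\[
\varepsilon t=\min\{t,\varepsilon\}=\max\{0,\,t+\varepsilon-1\}.
\]
So, for rational $c$ and rational $\varepsilon\in[0,1]$, each of the constraints
\begin{equation}
\label{eq:probe}
L_v\le c+\varepsilon t_u\quad(v\in C),\qquad\qquad
L_{v^\circ}\ge c+\varepsilon t_u
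\end{equation}
can be imposed by two inequalities. In particular, we can prescribe
$L_{v^\circ}=c+\varepsilon t_u$.

\subsection{General Nonnegative Integer Values}

Fix a class $C$ and a type $f$ that is active for $C$. Give all other bounded
types supply zero. By a rate we now mean a number $\alpha=\bar v(f)$ with
$v\in C$, and we write $L_\alpha=z+\alpha x$.

A \emph{gadget} is a fixed set of new agents, together with inequalities among
them and the agents that represent $t_0$ and one or two Boolean variables.
Ignoring the supply, its inequalities must be satisfiable for every assignment
of these variables. Its \emph{cost} under an assignment is the least total
number of copies of $f$ with which its agents can satisfy them. Different
gadgets interact only through the variables, so their costs add up.

\begin{lemma}
\label{lem:unary}
There are two gadgets, each consisting of one probe and using one variable,
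whose costs satisfy $\varphi^+(1)>\varphi^+(0)$ and $\varphi^-(1)<\varphi^-(0)$.
\end{lemma}

\begin{proof}
Suppose that some rate $\alpha=p/q$ has $q\ge2$. For a probe with this rate,
$L_\alpha$ can take every value in $\frac1q\Z$, and it can do so with $x=0$
exactly when the value is an integer. The constraints $L_\alpha=t/q$ and
$L_\alpha=(t-1)/q$ give $\varphi^+$ and $\varphi^-$, respectively.

Otherwise, since $f$ is active, there are two integer rates $\alpha<\beta$. Use
probes with rate $\beta$. The constraints $L_\beta\ge t$, $L_\alpha\le0$ have
cost $t$, and the constraints $L_\beta\ge1$, $L_\alpha\le t$ have cost $1-t$.
Indeed, $x=0$ is possible exactly when the two bounds coincide, while
$(z,x)=(-\alpha,1)$ is always feasible.
\end{proof}

For a cost $\varphi$ on two variables, let
$\kappa(\varphi):=\varphi(0,0)+\varphi(1,1)-\varphi(0,1)-\varphi(1,0)$. This is
the coefficient of $tt'$ in the multilinear expression for $\varphi(t,t')$.

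\begin{lemma}
\label{lem:maxcut}
If some gadget has a cost $\varphi$ with $\kappa(\varphi)>0$, then EEAG$(\T)$ is
\NP-hard, even with binary initial values, unary supplies, and $f$ as the only
bounded type of positive supply.
\end{lemma}

\begin{proof}
Put $\kappa=\kappa(\varphi)$ and $b=\varphi(1,1)-\varphi(0,0)$. Checking the
four assignments gives
\[
\varphi(t,t')+\varphi(t',t)=2\varphi(0,0)+b(t+t')-\kappa|t-t'|.
\]
Choose $\psi\in\{\varphi^+,\varphi^-\}$ such that the nonzero integer
$\eta=\psi(1)-\psi(0)$ satisfies $b\eta\le0$. Take $|\eta|$ copies of each of
the gadgets for $\varphi(t,t')$ and $\varphi(t',t)$, and $|b|$ copies of each of
those for $\psi(t)$ and $\psi(t')$. Since $|\eta|b+|b|\eta=0$, their total cost
is
\[
K_0-|\eta|\kappa\,|t-t'|
\]
for a constant $K_0$. Costs are nonnegative, so $K_0\ge|\eta|\kappa>0$.

Given a \textsc{Max-Cut} instance $((V,E),k)$, create a variable for each vertex
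and this collection of gadgets for each edge. Set
$s(f)=K_0|E|-|\eta|\kappa k>0$. An assignment extends to a solution exactly when
it cuts at least $k$ edges. In that case each gadget can use one of at most four
fixed optimal solutions, so the $z$-values are bounded by a constant.
Lemma~\ref{lem:spec} applies with $H=O(|E|)$.
\end{proof}

\begin{theorem}
\label{thm:onehard}
If $\T$ violates \textup{(T1)} or \textup{(T2)}, then EEAG$(\T)$ is \NP-hard,
even with binary initial values, unary supplies, and exactly one bounded type of
positive supply.
\end{theorem}

\begin{proof}
Let $C$ and $f$ witness the violation. In either case $f$ is active for $C$. By
Lemma~\ref{lem:maxcut}, it suffices to find a gadget with $\kappa>0$. If (T1)
fails, then either two rates are not Farey neighbors, or three rates are
pairwise Farey neighbors. This leaves three cases.

\emph{Case 1: a blind vector is positive on $f$.}
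Take a probe $P$ with cost $\varphi^+(t)$ and a probe $P'$ with cost
$\varphi^-(t')$ from Lemma~\ref{lem:unary}. Add an agent $o$ with the blind
vector, and impose
\[
x_o\ge x_P-\varphi^+(1)+1,\qquad x_o\ge x_{P'}-\varphi^-(0)+1.
\]
Up to a positive factor, these have the form~\eqref{eq:blind}. Decreasing $x_P$
or $x_{P'}$ only relaxes them, so it is optimal to give both probes their least
possible numbers of copies. The least feasible $x_o$ is then $0$ if
$(t,t')=(0,1)$, and $1$ otherwise. The cost is
\[
\varphi^+(t)+\varphi^-(t')+1-(1-t)t',
\]
so $\kappa=1$.

\emph{Case 2: two rates $p/q<p'/q'$ have $D:=p'q-pq'\ge2$.}
Consider the linear forms
\[
Y(z,x)=qz+px=qL_{p/q},\qquad W(z,x)=q'z+p'x=q'L_{p'/q'}.
\]
Both map $\Z^2$ onto $\Z$. The kernel of $W$ in $\Z^2$ is generated by
$h=(-p',q')$, and $Y(h)=-D$. Choose $e=(e_z,e_x)\in\Z^2$ with $W(e)=1$. Then $e$
and $h$ generate $\Z^2$. Since $Y$ is onto and $D\ge2$, the number $Y(e)$ is not
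divisible by $D$. After adding a multiple of $h$ to $e$, we may assume that
$-D<Y(e)<0$.

Let $Q=(0,|e_x|)$. Use one probe with rate $p'/q'$ and the constraints
\[
W(z,x)=W(Q)+t,\qquad Y(z,x)\le Y(Q)-1+t'.
\]
They are available by~\eqref{eq:probe}, with $\varepsilon=1/q'$ and
$\varepsilon=1/q$. The integer points that satisfy the equation are $Q+te+mh$
with $m\in\Z$. For these points the inequality reads $mD\ge tY(e)+1-t'$. It
means $m\ge1$ if $t=t'=0$, and $m\ge0$ for the other three assignments. All
these points have $x=|e_x|+te_x+mq'\ge0$. The cost is therefore
\[
|e_x|+te_x+q'(1-t)(1-t'),
\]
so $\kappa=q'$.

\emph{Case 3: three rates $p/q<p''/q''<p'/q'$ are pairwise Farey neighbors.}
Define $Y$ and $W$ as in Case~2. Now $p'q-pq'=1$, so $(z,x)\mapsto(Y,W)$ is a
bijection of $\Z^2$, and $x=qW-q'Y$. By Cramer's rule,
\[
(q'',p'')=(p'q''-p''q')\,(q,p)+(p''q-pq'')\,(q',p')=(q,p)+(q',p').
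\]
Hence $q''L_{p''/q''}=Y+W$. Use one probe with rate $p'/q'$ and the constraints
\[
W=q'+t,\qquad Y\le t',\qquad Y+W\le q'+1,
\]
which are again available by~\eqref{eq:probe}. The largest permitted $Y$ is
$\min\{t',1-t\}=(1-t)t'$. It gives
\[
x=q(q'+t)-q'(1-t)t'\ge0.
\]
This is the cost, so $\kappa=q'$.
\end{proof}

\section{EEAG with a Tame Template}
\label{sec:alg}

We first minimize the number of bounded goods used by one class. We then show
that, under a tame template, these minima can be combined by a flow computation.

\paragraph{Why a least solution need not exist.}
The single-type algorithm of~\cite{Lin} rests on a componentwise least feasible
extension. Mixed pools do not have this property. Let two agents value a bounded
good at $1$ and an unlimited good at $2$, with $\Delta_{12}=1$ and
$\Delta_{21}=-1$. Envy-freeness means $2(z_1-z_2)+x_1-x_2=1$. Both $x=(1,0)$ and
$x=(0,1)$ are feasible, but $x=(0,0)$ is not. We use minimum cuts to choose
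among such incomparable solutions.

\subsection{One Class and One Bounded Type}

\begin{lemma}
\label{lem:oneclass}
Let $p/q<p'/q'$ be Farey neighbors, let
$\alpha_1,\ldots,\alpha_n\in\{p/q,p'/q'\}$, and let the $c_{ij}$ be rational. In
time polynomial in the input length and $q+q'$, one can find an optimal solution
of
\begin{equation}
\label{eq:oneclass}
\begin{array}{ll}
\text{minimize}&\sum_i x_i\\[1mm]
\text{subject to}&z_i-z_j+\alpha_i(x_i-x_j)\ge c_{ij}\quad(i\ne j),\\
&z\in\Z^n,\ x\in\Z_{\ge0}^n,
\end{array}
\end{equation}
or report that it is infeasible.
\end{lemma}

\begin{proof}
Put $y_i=z_i+(p/q)x_i$ and $w_i=z_i+(p'/q')x_i$. The integer linear map
$(z_i,x_i)\mapsto(qy_i,q'w_i)$ has determinant one. Hence $(z_i,x_i)$ is
integral exactly when $y_i\in\frac1q\Z$ and $w_i\in\frac1{q'}\Z$. We call these
the \emph{grid conditions}. Moreover, $x_i=qq'(w_i-y_i)$.

Write $\xi=(y,w)$ for the vector of all $2n$ new variables.
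Problem~\eqref{eq:oneclass} is equivalent to minimizing
$\Phi(\xi)=\sum_i(w_i-y_i)$ subject to the grid conditions and
\begin{equation}
\label{eq:diff}
y_i-y_j\ge c_{ij}\ \text{ if }\alpha_i=\tfrac pq,\qquad
w_i-w_j\ge c_{ij}\ \text{ if }\alpha_i=\tfrac{p'}{q'},\qquad
w_i-y_i\ge0.
\end{equation}
Drop the grid conditions and solve the resulting linear program. If it is
infeasible, so is~\eqref{eq:oneclass}. Otherwise it has an optimal solution
$\xi^*$, because $\Phi\ge0$ on its feasible region.

We claim that if a feasible grid point exists, then some optimal grid point
satisfies
\begin{equation}
\label{eq:prox}
\xi^*_a\le\xi_a<\xi^*_a+2n\qquad\text{for every coordinate }a.
\end{equation}
An optimal grid point exists because the objective of~\eqref{eq:oneclass} is a
nonnegative integer. Adding an integer multiple of $\one$ preserves feasibility,
the grid conditions and $\Phi$. So there are optimal grid points with
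$\xi\ge\xi^*$. Choose one with least coordinate sum, and put $\delta=\xi-\xi^*$.

Suppose that some $\delta_a\ge2n$. Only $2n-1$ other coordinates remain, so one
of the intervals $[j,j+1)$ with $j\in\{0,\ldots,2n-1\}$ contains no coordinate
of $\delta$. Let $S=\{a:\delta_a\ge j+1\}$, which is nonempty, and let $\one_S$
be its indicator vector. For $a\in S$ and $b\notin S$ we have
$\xi_a-\xi_b>\xi^*_a-\xi^*_b+1$. Therefore, in each of the vectors $\xi-\one_S$
and $\xi^*+\one_S$, the difference of any two coordinates lies between its
values at $\xi^*$ and at $\xi$. Both vectors thus satisfy~\eqref{eq:diff}.
Optimality of $\xi^*$ gives $\Phi(\one_S)\ge0$. Hence $\xi-\one_S$ is an optimal
grid point. It is still at least $\xi^*$ and has a smaller coordinate sum. This
contradiction proves the claim.

Let $G_a$ be the set of grid values that~\eqref{eq:prox} permits for coordinate
$a$. It has at most $2n\max\{q,q'\}$ elements. We finish with the construction
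of Hochbaum and Naor~\cite{HN}. Create a node $(a,\theta)$ for each
$\theta\in G_a$, and represent $\xi$ by the set of nodes with $\theta\le\xi_a$.
Each node $(a,\min G_a)$ is required. Each other node has an arc to its
predecessor in $G_a$. For a constraint $\xi_a-\xi_b\ge c$ and each
$\theta\in G_b$, add an arc from $(b,\theta)$ to $(a,\theta')$, where $\theta'$
is the least element of $G_a$ that is at least $\theta+c$. If there is no such
element, forbid $(b,\theta)$.

The feasible grid points satisfying~\eqref{eq:prox} correspond exactly to the
node sets that are closed under the arcs, contain the required nodes and avoid
the forbidden ones. Give weight $1/q'$ to the nodes of $w$-coordinates and
weight $-1/q$ to those of $y$-coordinates. The weight of such a set differs from
$\Phi$ by a constant. One minimum cut computation, with infinite capacities for
the arcs and for the required and forbidden nodes, finds a set of least weight
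or shows that none exists~\cite{Picard}.
\end{proof}

The lemma also applies when all $\alpha_i$ equal a single fraction $p/q$. Choose
$1\le q'\le q$ with $pq'\equiv-1\pmod q$ and set $p'=(pq'+1)/q$. Then $p'/q'$ is
a Farey neighbor that no agent uses.

\subsection{General Tame Templates}

\begin{theorem}
\label{thm:alg}
For a tame template, one can find an envy-resolving extension, or report that
none exists, in time polynomial in the input length and $\nu$. This holds even
if the template is part of the input.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduced}, it suffices to solve the reduced system. For
$A\subseteq F$, write $x_i(A)=\sum_{f\in A}x_i(f)$. If an agent has $v_i=\zero$,
we reject when some $\Delta_{ij}>0$, and otherwise her inequalities hold
automatically.

\emph{Blind agents.}
By (T4), each blind vector is constant on its support, and any two such supports
are equal or disjoint. Call the nonempty supports \emph{blocks}. If a blind
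agent $i$ has support $B$ and value $\beta_i$ on it, her
inequalities~\eqref{eq:blind} become
\[
x_i(B)-x_j(B)\ge\lceil\Delta_{ij}/\beta_i\rceil\qquad(j\ne i).
\]
For each block $B$, this is a system of difference constraints in the
nonnegative integers $x_1(B),\ldots,x_n(B)$. The Bellman--Ford algorithm of Lin
et al.~\cite{Lin} returns the componentwise least solution of such a system, or
detects infeasibility, in polynomial time. Let $\mu_B$ be the sum of the entries
of this solution.

\emph{Classes.}
Let $A_C$ be the set of types that are active for a class $C$. If
$A_C\ne\emptyset$, fix $f_C\in A_C$ and put $\alpha_v=\bar v(f_C)$ for $v\in C$.
Otherwise put $\alpha_v=0$. By (T3) and the definition of neutral types, there
is $k_C\in\Z^F$ with
\[
\bar v=k_C+\alpha_v\one_{A_C}\qquad\text{for all }v\in C.
\]
For the agents of $C$, substitute $z_i'=z_i+k_C\cdot x_i$. Whatever $x_i$ is,
$z_i'$ ranges over all integers. The inequalities~\eqref{eq:class} of this class
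become
\[
z_i'-z_j'+\alpha_{v_i}\bigl(x_i(A_C)-x_j(A_C)\bigr)\ge\Delta_{ij}/\lambda(v_i).
\]
By (T1), Lemma~\ref{lem:oneclass} applies to this system in the variables $z_i'$
and $x_i(A_C)$, with denominators at most $\nu$. Let $\mu_C$ be its optimum. If
$A_C=\emptyset$ and the system is feasible, then $\mu_C=0$. Classes without
agents are ignored.

\emph{Sharing the supply.}
Reject if any of these systems is infeasible. Otherwise, we claim that the
reduced system is solvable exactly when one can reserve pairwise disjoint sets
of available copies as follows: $\mu_B$ copies with types in $B$ for each block
$B$, and $\mu_C$ copies with types in $A_C$ for each class $C$.

In any solution, all agents together hold at least $\mu_B$ copies with types in
$B$, and the agents of $C$ hold at least $\mu_C$ copies with types in $A_C$. No
copy is counted twice. Indeed, different blocks are disjoint, different classes
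have different agents, and by (T2) no block meets a set $A_C$.

Conversely, take such a reservation. Hand out the copies reserved for each block
or class according to the solution computed for it. Copies reserved for a block
do not change any total $x_i(A_C)$, nor the totals of another block. Copies
reserved for a class go only to agents of that class, and do not change any
total $x_i(B)$. Hence every system sees exactly its computed solution. Setting
$z_i=z_i'-k_C\cdot x_i$ for the agents of each class $C$ gives a solution of the
reduced system.

Finding a reservation is a transportation problem with integer supplies and
demands, so one maximum flow computation solves it.
\end{proof}

Algorithm~\ref{alg:tame} collects the steps.

\begin{algorithm}[htbp]
\caption{EEAG with a Tame Template}
\label{alg:tame}
\DontPrintSemicolon
\KwIn{An instance of EEAG$(\T)$, where $\T$ is tame.}
\KwOut{An envy-resolving extension, or \textsc{No}.}
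\lIf{$v_i=\zero$ and $\Delta_{ij}>0$ for some $i,j$}{\Return \textsc{No}}
\lForEach{block $B$}{compute $\mu_B$ by Bellman--Ford}
\lForEach{class $C$ with an agent}{compute $\mu_C$ by Lemma~\ref{lem:oneclass}}
\lIf{one of these systems is infeasible}{\Return \textsc{No}}
Use maximum flow to reserve $\mu_B$ copies from each $B$ and $\mu_C$ copies from
each $A_C$\;
\lIf{no reservation exists}{\Return \textsc{No}}
Hand out the reserved copies, and add unlimited goods by
Lemma~\ref{lem:reduced}\;
\Return the resulting extension\;
\end{algorithm}

\paragraph{Scope of the argument.}
The supplies and the numbers $\Delta_{ij}$ affect the running time only through
their bit lengths. The dependence on the values of the added goods is
pseudo-polynomial. Thus the algorithm is polynomial for each fixed tame
template, and also for tame instances with any number of types and polynomially
bounded value vectors.

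\section{Hardness with Two Bounded Types and the Dichotomy}
\label{sec:two}

Conditions (T3) and (T4) allow the algorithm to treat several types as one. We
now show that two types which cannot be merged in this way cause hardness.

\begin{theorem}
\label{thm:twohard}
Suppose that $\T$ satisfies \textup{(T1)} and violates \textup{(T3)}, or that
$\T$ violates \textup{(T4)}. Then EEAG$(\T)$ is \NP-hard, even with binary
initial values, unary supplies, and exactly two bounded types of positive
supply.
\end{theorem}

\begin{proof}
Let $f$ and $g$ witness the violation, and give all other bounded types supply
zero.

\emph{Case 1: \textup{(T1)} holds and \textup{(T3)} fails for a class $C$.}
No integer lies strictly between Farey neighbors $p/q<p'/q'$. Otherwise their
distance $1/(qq')$ would be at least $1/q+1/q'$. By (T1), there are thus
integers $k_f,k_g$ such that
\[
a_v:=\bar v(f)-k_f,\qquad b_v:=\bar v(g)-k_g\qquad(v\in C)
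\]
define vectors $a,b\in[0,1]^C$. Neither vector is $\zero$ or $\one$, since both
types are active. Also $a\ne b$, since (T3) fails.

Consider the vector $L=(L_v)_{v\in C}$ of a probe. As $z$ varies, it ranges over
$\Z\one$ if she holds no bounded good, over $a+\Z\one$ if she holds just one
copy of $f$, and over $b+\Z\one$ if she holds just one copy of $g$.

We claim that there is $v^a\in C$ such that
\begin{equation}
\label{eq:separate}
\text{no }L\in\Z\one\cup(b+\Z\one)\text{ satisfies both }L\le a
\text{ and }L_{v^a}=a_{v^a}.
\end{equation}
If $b\le a$, choose $v^a$ with $b_{v^a}<a_{v^a}$. Otherwise choose any $v^a$
with $a_{v^a}>0$. In both cases $a_{v^a}>0$, so no $L\le\zero$ satisfies the
equation. Now let $L\le a$ and $m\in\Z$. If $L=m\one$, then $m\le0$ because
$a\ne\one$, and so $L\le\zero$. If $L=b+m\one$, then $m\le0$ because
$b\ne\zero$. For $m\le-1$ we again have $L\le\zero$. For $m=0$ we have $b\le a$,
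so $L_{v^a}<a_{v^a}$ by our choice. This proves~\eqref{eq:separate}. Exchanging
$a$ and $b$ gives $v^b\in C$ with the symmetric property.

Take an \textsc{Exact Closure} instance, and put $s(f)=k$ and $s(g)=N-k$. Create
variables $t_1,\ldots,t_N$ as in Sect.~\ref{sec:probes}, and impose
$t_u\le t_{u'}$ for each arc $(u,u')$. For each node $u$, add two probes:
\begin{itemize}
\item $P_u$ has vector $v^a$ and the constraints $L\le t_ua$, with equality in
coordinate $v^a$;
\item $P'_u$ has vector $v^b$ and the constraints $L\le b+t_u(\one-b)$, with
equality in coordinate $v^b$.
\end{itemize}
All these constraints have the form~\eqref{eq:probe}.

Suppose that $t$ solves the \textsc{Exact Closure} instance. If $t_u=1$, give
$P_u$ one copy of $f$ with $L=a$, and give $P'_u$ no bounded good with $L=\one$.
If $t_u=0$, give $P_u$ no bounded good with $L=\zero$, and give $P'_u$ one copy
of $g$ with $L=b$. This is a solution, and its $z$-values lie in
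$\{0,1,-k_f,-k_g\}$.

Conversely, take any solution. Call $P_u$ \emph{busy} if $t_u=1$, and call
$P'_u$ busy if $t_u=0$. By~\eqref{eq:separate} and its symmetric version, every
busy probe holds a bounded good. There are $N$ busy probes and $N$ bounded
goods, so each busy probe holds exactly one. By the same two properties, a busy
$P_u$ holds $f$ and a busy $P'_u$ holds $g$. The supplies now force
$\sum_ut_u=k$. Lemma~\ref{lem:spec} applies with $H=O(N)$.

\emph{Case 2: \textup{(T4)} fails.}
There are blind vectors $v,v'$, possibly equal, with $v(f),v(g)>0$ and
$v'(f)\ne v'(g)$. By symmetry, assume $v'(f)>v'(g)$. We use only blind agents,
so there are no $z$-variables, and Lemma~\ref{lem:spec} applies with $H$ equal
to the total supply.

Suppose first that $v'(g)>0$. We again reduce from \textsc{Exact Closure}, with
$s(f)=k$ and $s(g)=N-k$. Create an agent for each node and one more agent $o$,
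all with vector $v'$. Impose $v'|_F\cdot(x_u-x_o)\ge1$ for each node $u$, and
$v'|_F\cdot(x_{u'}-x_u)\ge0$ for each arc $(u,u')$. Under the supply
constraints, the first family holds exactly when each node agent receives one of
the $N$ goods. Let $t_u=1$ if $u$ receives $f$, and $t_u=0$ otherwise. Then
$\sum_ut_u=k$, and the second family says that $t_u\le t_{u'}$ on every arc. The
instances are therefore equivalent.

Suppose finally that $v'(g)=0$. Here the \textsc{Clique} reduction of Lin et
al.~\cite{Lin}, which refines that of Bentert et al.~\cite{Bentert}, carries
over. Put $M=\binom\ell2$, $s(f)=M+\ell$ and $s(g)=|E|-M$. Create vertex agents
with vector $v'$, and edge agents and an agent $o$ with vector $v$. Impose
$v|_F\cdot(x_e-x_o)\ge1$ for each edge $e$, and $x_u(f)\ge x_e(f)$ for each
endpoint $u$ of $e$. Given an $\ell$-clique, give one copy of $f$ to each of its
vertices and edges, and one copy of $g$ to every other edge. This is a solution.
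Conversely, in any solution every edge agent holds a good. So at least $M$ edge
agents hold $f$, and at most $\ell$ goods remain for vertex agents. These edges
therefore have at most $\ell$ endpoints in total, and they form an
$\ell$-clique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a fixed template, $\nu$ is a constant, so Theorem~\ref{thm:alg} settles the
tame case. Let $\T$ be a template that is not tame. If it violates (T1) or (T2),
Theorem~\ref{thm:onehard} gives hardness. Otherwise it satisfies (T1) and
violates (T3) or (T4), and Theorem~\ref{thm:twohard} gives hardness. Membership
in \NP\ is part of Lemma~\ref{lem:reduced}.
\end{proof}

We record three special cases. The first extends the type-count dichotomy
of~\cite{Lin} to all supply patterns. Its new case is $|F|=1$ and $|U|\ge1$.

\begin{corollary}
\label{cor:count}
Fix $F$ and $U$. EEAG with binary additive valuations is polynomial-time
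solvable if $F=\emptyset$, or if $|F|=1$ and $U=\emptyset$. It is \NP-complete
in all other cases.
\end{corollary}

\begin{proof}
Take $\Gamma=\{0,1\}^R$. In the first two cases the template is tame. If
$|F|\ge2$, it violates (T4). If $F$ and $U$ are both nonempty, it violates (T2).
\end{proof}

\begin{corollary}
\label{cor:two}
Let $\T$ have exactly two item types. Let $\Gamma^*$ be obtained from $\Gamma$
by deleting the zero vector and dividing each other vector by the greatest
common divisor of its entries.
\begin{enumerate}
\item Suppose that both types are bounded. Then EEAG$(\T)$ is polynomial-time
solvable if $\Gamma^*\subseteq\{(1,0),(0,1)\}$ or $\Gamma^*=\{(1,1)\}$, and
\NP-complete otherwise.
\item Suppose that exactly one type is bounded. Then EEAG$(\T)$ is
polynomial-time solvable if $|\Gamma^*|\le1$ or $\Gamma^*$ consists of two
vectors with determinant $\pm1$, and \NP-complete otherwise.
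\end{enumerate}
\end{corollary}

\begin{proof}
In the first case all vectors are blind, and the stated condition is (T4). In
the second case (T3) and (T4) hold trivially. List the bounded type first. The
non-blind vectors form at most one class, and $(p,q)\in\Gamma^*$ with $q\ge1$
corresponds to the rate $p/q$. If $(1,0)\notin\Gamma^*$, then (T2) holds and the
stated condition is (T1). If $(1,0)\in\Gamma^*$, then (T2) says that $\Gamma^*$
has at most one further vector, which must have the form $(p,1)$. This implies
(T1), and it is again the stated condition.
\end{proof}

\begin{corollary}
\label{cor:common}
Let $\Gamma=\{v\}$, so that the agents agree on the added goods but may disagree
on the initial goods. Put $\lambda=\lambda(v)$, or $\lambda=0$ if $v$ is blind.
Then EEAG$(\T)$ is polynomial-time solvable if the values $v(f)$, $f\in F$, meet
at most one nonzero residue class modulo $\lambda$, and \NP-complete otherwise.
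Here congruence modulo $0$ is equality.
\end{corollary}

\begin{proof}
If $v$ is blind, only (T4) can fail, and it says that the positive values
coincide. Otherwise only (T3) can fail. A type $f$ is then active exactly when
$\lambda$ does not divide $v(f)$, and (T3) says that the values of active types
are congruent modulo~$\lambda$.
\end{proof}

\paragraph{Remark.}
Our reductions give positive supply to the one or two types that witness a
violation, and supply zero to any further bounded types. In
Theorem~\ref{thm:binary} and Corollary~\ref{cor:two} there are no further
bounded types, so those hardness results hold with all supplies positive.

\section{Conclusion}
\label{sec:conclusion}

We classified EEAG without a budget bound for every fixed finite set of value
vectors and every choice of bounded and unlimited types. Tame templates split
into shortest-path and minimum-cut problems that interact only through a flow.
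All other templates are strongly \NP-complete. The boundary depends on the
arithmetic of the values, and a single bounded type can cause hardness once an
unlimited type is present.

Three questions remain. The first is whether the dependence on $\nu$ in
Theorem~\ref{thm:alg} can be made polynomial in $\log\nu$. The second is which
hard templates are fixed-parameter tractable in the total bounded supply. Those
without unlimited types are~\cite{Bentert}, while the template of
Theorem~\ref{thm:binary} is \textsf{W[1]}-hard. The third is how the
classification changes when a budget also limits the total number of added
goods.

\end{document}
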